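# Pausing in the Dark: Narrow Transformers Run UCT with Linearly Many Tokens, but Not in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that replaces an external search procedure must work out from its own context which state to expand next. Kim et al. (2026) showed that Transformers can do this for UCT, using width linear in the search budget $T$ and up to quadratically many tokens. We study what is possible when the width is far smaller than the search history, and prove two unconditional results. First, a Transformer with $L$ layers, width $w$ and at most $\tau$ thought tokens per expansion can follow UCT only if $L(\tau+1)=\Omega(\sqrt{\log T/\log w})$. This holds on UCT's own trajectories, with bounded error, and even when thoughts are latent vectors that remain in the context. Second, a constant-depth Transformer of width $T^{o(1)}$ runs UCT exactly on every tree of bounded branching, however deep, with only $o(T)$ latent thoughts in total. At this width, internalized tree search needs a vanishing amount of thinking on average, yet no fixed allowance per step is enough.

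## 1 Introduction

In *unknown tree search with bandit feedback* (Kim et al., 2026), an environment supplies the expansions and evaluations, and the model only selects the next state. The setting isolates the part of problem solving that is usually delegated to an external algorithm such as UCT (Kocsis and Szepesvári, 2006).

Kim et al. construct a 12-layer Transformer for UCT that uses two expensive resources. Its embedding has coordinates for every state, so a single token can hold the statistics of the entire search. It also writes out a root-to-frontier path before every expansion. Their trained models, which do not generate these paths, imitate path-based policies less faithfully than leaf-based ones, and they suggest the missing traversal as one cause. This leaves open whether either resource is needed:

> *How much must a Transformer think in order to run UCT when it is much narrower than its search history?*

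The answer depends on whether the model may choose when to think. Our contributions are:

- **A fixed allowance fails.** Constant depth and a constant number of thoughts per iteration force width $T^{\Omega(1)}$. The bound allows arbitrary feed-forward maps and arbitrary notes left in earlier iterations (Theorem 1).
- **Occasional pauses suffice.** Constant depth and width $T^{o(1)}$ suffice for exact UCT with $o(T)$ latent thoughts, or $T^{1+o(1)}$ discrete ones, in total. Writing out the paths can take $\Theta(T^2)$ tokens (Theorem 2).
- **Tree depth is the obstacle.** Under a fixed allowance, width polynomial in the tree depth is necessary, and it is sufficient up to polylogarithmic factors in $T$ (Proposition 3).

## 2 Related Work

**Transformers as Search Policies.** Besides Kim et al. (2026), Yang et al. (2026) show that policy gradient learns depth-first search on hidden trees. Ma and Sojoudi (2026) study depth-first search on graphs given in the prompt and prove a one-layer lower bound. Neither paper treats a policy that backs up values. Latent thoughts are due to Hao et al. (2024), and Huang et al. (2026) insert a fixed number of them after every token. Our use of attention as addressable memory is standard; see Li et al. (2026).

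**Unconditional Lower Bounds.** The closest result is by Chen, Peng and Wu (2024). They show that $L$-layer decoders need width $n^{2^{-4L}}$ to compose functions given in a prompt of length $n$. Our communication game is a variant of their task, and our resampling argument is an information-theoretic relative of their indistinguishable decomposition. We obtain the exponent $\Omega(1/L^2)$, allow thoughts throughout the input, and realize the hard inputs as trajectories of UCT. We also borrow geometrically shrinking epochs from Fredman and Saks (1989), precomputed advice from Pătraşcu (2010), and the comparison of many input combinations with few messages from Babai et al. (2003).

**Fast Selection in Tree Search.** The cost of descending deep trees is a practical bottleneck, which Asai (2025) amortizes by changing the search policy. We keep UCT's decisions unchanged. Our construction combines cluster hierarchies (Alstrup et al., 2005), partial rebuilding (Overmars, 1983), heavy–light counting (Sleator and Tarjan, 1983), kinetic certificates (Basch et al., 1999) and random sampling (Clarkson and Shor, 1989).

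## 3 Problem Formulation and Model Interfaces

A hidden rooted tree has branching factor at most a constant $B$. Expanding a state reveals its children and a value in $[0,1]$. The search makes $T$ expansions, starting at the root, and stops early if nothing remains to expand. State names and values have $O(\log T)$ bits.

### 3.1 Reference Search Algorithm

Let $n(s)$ be the number of expanded states in the subtree of $s$, and let $W(s)$ be the sum of their values. Fix $c>0$. An unexpanded child of $s$ has score $+\infty$, and an expanded child $a$ has

$$\operatorname{score}(a)=\frac{W(a)}{n(a)}+c\sqrt{\frac{\ln(2n(s))}{n(a)}}.$$

A state is *exhausted* if its entire subtree has been expanded. UCT descends from the root, always to the non-exhausted child of highest score, and expands the first unexpanded state it meets. Ties go to the child listed first. Apart from this fixed tie rule, this is the UCT policy of Kim et al. We call a descent together with its expansion a *visit*.

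### 3.2 Model Interface

A Transformer has $L$ layers and $H$ heads per layer. Its hidden vectors consist of $d$ fixed-point numbers of $p\ge\log T$ bits. Its **width** is $w=Hdp$. The input embedding is an arbitrary function of the token and its position.

A head at position $i$ computes bilinear scores $s_j$ for the positions $j\le i$. It averages their hidden vectors with weights proportional to $\varphi(s_j-\max_l s_l)$, where $\varphi$ takes $p$-bit values in $[0,1]$ and $\varphi(0)=1$. This covers hard attention and softmax with rounded exponentials. As in Kim et al., the token-wise map applied to the old hidden vector and the head outputs is arbitrary.

We use their leaf-based tokenization. Expanding $s$ appends

$$S_s\ \ \texttt{\%}\ \ V_{\text{value}}\ \ \texttt{\#}\ \ S_{\text{child }1}\ \ S_{\text{child }2}\ \cdots\ \texttt{?}$$

The model may then generate **thoughts**, one per forward pass, before it names the next state. A *latent* thought is any vector in the format of a hidden vector. Discrete tokens, including path tokens, are a special case. Thoughts may be sampled, and they remain in the context. An *iteration* consists of the environment's tokens for one expansion and the thoughts that follow.

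## 4 Theoretical Analysis of the Cost of Internalized Search

We say that a model is *led along* UCT if the state it names is always replaced by UCT's choice, while it generates its own thoughts.

**Theorem 1 (No real-time UCT).** *For every $c>0$ there is $\gamma>0$ with the following property. Let $\varepsilon\in(0,1)$, $w\ge\max\{2,\log T\}$, and*

$$L(\tau+1)\le\gamma\sqrt{\frac{\log T}{\log(w/\varepsilon)}}.$$

*Then there are an index $t^*\le T$ and a distribution on trees with $B=2$, depth at most $T$ and deterministic values such that the following holds. Every $L$-layer Transformer of width at most $w$ that uses at most $\tau$ thoughts per iteration, when led along UCT, names UCT's $t^*$-th state with probability at most $\varepsilon$.*

For constant $L$ and $\tau$ and width $T^{o(1)}$, the success probability is $T^{-\Omega(1)}$. By Jensen's inequality, the expected KL divergence from UCT's choice at that step is then $\Omega(\log T)$, regardless of training.

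**Theorem 2 (UCT with a vanishing fraction of thoughts).** *Fix $B$ and $c$. For all large $T$, there is a hard-attention Transformer with $O(1)$ layers and width*

$$2^{O(\sqrt{\log T\log\log T})}=T^{o(1)}$$

*that makes exactly UCT's choices on every tree and for all values, using at most $T/\log T$ latent thoughts in total. The same depth and width bounds are attained with $T^{1+o(1)}$ thoughts from a three-letter alphabet.*

By Theorem 1, every implementation with this depth and width must sometimes spend $\Omega((\log T/\log\log T)^{1/4})$ thoughts on a single iteration. The pauses therefore cannot be spread evenly.

**Proposition 3 (Shallow trees).** *On trees of depth at most $D$, constant depth, width $(D\log T)^{O(1)}$ and one latent thought per iteration suffice for UCT. For $T\ge D$, constant $L$ and $\tau$ require width $D^{\Omega(1)}$.*

The proofs are in Appendices A and B. Theorem 1 is proved in three steps.

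1. We bound the rounds needed to follow a path through $k$ tables of rapidly growing size, even when each table comes with precomputed advice.
2. We choose values that make UCT reveal these tables from largest to smallest, in a fixed order, and then select the end of the path.
3. The hidden vectors generated while a table is revealed become its advice. The last iteration then has too few rounds of attention.

> **Finding 1.** At constant depth and subpolynomial width, no fixed number of thoughts per expansion can replace UCT's traversal, even if all earlier thoughts remain available.

For Theorem 2, each stretch of a long path stores the side branches that are closest to being preferred. A value observed below the stretch shifts all their margins equally. Their ranking therefore depends only on the *number* of such observations and can be computed in advance. We show that the leaders of these rankings change only $T^{1+o(1)}$ times in total. The model selects states from frozen summaries and occasionally pauses to repair them in parallel.

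> **Finding 2.** A model that decides when to think can run UCT exactly, at subpolynomial width, with a trace only $1+o(1)$ times as long as the bare leaf-based trace.

## 5 Discussion and Conclusion

UCT can be internalized without linear width and without written paths. At constant depth and subpolynomial width, however, some steps must receive more computation than any fixed allowance provides.

**Limitations and Future Directions.** Our results concern the representation of UCT's decisions. They do not address learning, or the reward obtainable by other policies. The hard instances are deep and use designed, heuristic-style values. They support the explanation proposed by Kim et al. asymptotically, but do not cover their small experiments, whose traces list the whole frontier at each step. Theorem 2 counts layers, width and tokens, and does not bound the size of the feed-forward maps. We do not know whether its width can be made polylogarithmic, or whether the square root in Theorem 1 can be removed.

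## A Proof of Theorem 1

### A.1 An Addressing Game with Advice

Write $[n]=\{0,\dots,n-1\}$. Fix integers $k\ge2$, $S$ and $h\ge\max\{2,S\}$, and put $\beta=h^3$ and $q=\beta^k$.

A *level-$j$ address* is an element of $([\beta]\times[q])^{j-1}\times[\beta]$. There are $N_j=\beta^jq^{j-1}$ of them. For $1\le j\le k$, a table $z_j$ maps level-$j$ addresses to $[q]$. A query $x\in[\beta]^k$ defines the *true path* $(x_1,a_1,\dots,x_k,a_k)$ by

$$a_j=z_j(x_1,a_1,\dots,a_{j-1},x_j).$$

Helper $j$ holds *advice* $A_j$, an arbitrary function of $(z_j,\dots,z_k)$ with $SN_j$ bits. In each round, every helper sends a message depending on its advice, the query and the earlier rounds. The messages of a round have fixed lengths totalling at most $S$ bits. The output is a function of the query and the transcript.

**Lemma 4.** *For independent uniform tables and query, a protocol with $k-1$ rounds outputs $a_k$ with probability at most $3k/\sqrt h$.*

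*Proof.* Put $Q=hq$. We construct random variables $V_0,\dots,V_{k-1}$, where $V_j$ includes $Q$ copies $(z_i^b)_{b\in[Q]}$ of each table $i\le j$. For $\alpha\in[Q]^j$ write $z^\alpha=(z_1^{\alpha_1},\dots,z_j^{\alpha_j},z_{j+1},\dots,z_k)$. We maintain three properties.

- (a) Every $z^\alpha$ is uniformly distributed.
- (b) For all $\alpha$ and $x$, the variable $V_j$ determines the advice $A_1,\dots,A_j$ and the first $j$ rounds on input $(x,z^\alpha)$.
- (c) $I(V_j;z_{>j})\le 4N_{j+1}/h$.

**Resampling.** Let $V_0$ be constant. Given $V=V_{j-1}$, put $y=z_{>j}$ and draw the copies $z_j^b$ independently from the law of $z_j$ given $(V,y)$. Each triple $(V,z_j^b,y)$ has the law of $(V,z_j,y)$. This gives (a). It also shows that replacing $z_j$ by a copy almost surely preserves everything that $V$ determines in (b).

Consequently, the round-$j$ messages of the helpers beyond $j$ do not depend on the copy used. Let $V_j$ consist of $V$, the copies, the $Q$ strings $A_j(z_j^b,y)$, and these messages for all $x$ and all $\alpha\in[Q]^{j-1}$. Then (b) holds.

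Conditional independence of the copies gives

$$I(V,(z_j^b)_b;y)\le I(V;y)+Q\,I(z_j;y\mid V)\le Q\,I(V;z_j,y).$$

The second inequality uses $I(z_j;y\mid V)\le I(z_j;V,y)=I(z_j;V\mid y)$. Adding the lengths of the other components of $V_j$,

$$\frac{I(V_j;y)}{N_{j+1}}\le\frac{4QN_j/h+QSN_j+S\beta^kQ^{j-1}}{N_{j+1}}\le\frac4{h^3}+\frac1h+\frac1h\le\frac4h.$$

This proves (c).

**The addresses stay spread out.** The entries of $z_j$ are independent, so (c) for $j-1$ implies

$$\sum_u I(z_j(u);V_{j-1},z_{>j})\le4N_j/h .$$

By Pinsker's inequality, the law of $z_j(u)$ given $(V_{j-1},z_{>j})$ has expected total variation distance at most $1.5/\sqrt h$ from uniform, on average over $u$. This also holds for $j=k$. For $j<k$, the empirical law of the $Q$ copies of $z_j(u)$ adds expected distance at most $\frac12\sqrt{q/Q}=0.5/\sqrt h$.

Given $V_j$, let $\pi_j$ be the law of the level-$(j+1)$ address on the true path when $x$ and $\alpha$ are uniform. The law $\pi_0$ is uniform. We obtain $\pi_j$ from $\pi_{j-1}$ by appending a sample from the empirical law above and then a uniform digit. By the triangle inequality, $\pi_j$ has expected distance at most $2j/\sqrt h$ from uniform.

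**Conclusion.** Run the protocol on $(x,z^\alpha)$ with uniform $x$ and $\alpha\in[Q]^{k-1}$. By (a), this is the correct input distribution. By (b), the output and the last address are determined by $(V_{k-1},x,\alpha)$. The success probability is therefore at most

$$\mathbb E\sum_u\pi_{k-1}(u)\max_a\Pr[z_k(u)=a\mid V_{k-1}]\le\frac{2(k-1)}{\sqrt h}+\frac1q+\frac{1.5}{\sqrt h}\le\frac{3k}{\sqrt h}.\qquad\blacksquare$$

### A.2 Embedding the Game in a UCT Trajectory

Let $h$ be a power of two that is large in terms of $c$, and let $J=(\beta q)^k+\sum_jN_j$.

**Lemma 5.** *There is a tree with $B=2$ and fewer than $2J^6$ states, with $O(\log J)$-bit values depending on $(x,z)$, on which UCT behaves as follows. It first expands a sequence of states that does not depend on $(x,z)$. This sequence consists of:*

1. *a prefix with fixed values;*
2. *blocks $k,k-1,\dots,1$, where block $j$ has at most $N_j+1$ states, with values depending only on $z_j$;*
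3. *one state whose value depends only on $x$.*

*The next state that UCT selects identifies the true path.*

*Proof.* Take a path of $J^6+J^4+k+1$ states, called the *trunk*. For $1\le i\le J$, attach a path of $J+2$ states, called *arm $i$*, to trunk state number $iJ^4$.

There is one *exit arm* for each $\sigma\in([\beta]\times[q])^k$, in lexicographic order from the top. The other arms are *writers*, one for each address $u$ of each level. The writer of $u$ lies just after the exit arms that extend $u$, before any further exit arm.

**The intended schedule.** Stage 1 expands the first $J^6$ trunk states and the first $J$ states of every arm, in some order. Stage 2 begins with $J^4$ more trunk states. Then, for $j=k,\dots,1$, it visits each level-$j$ writer once, from top to bottom, and afterwards expands one trunk state.

A writer becomes *due* just after the trunk expansion that precedes its level. The exit arms become due after the last trunk expansion.

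**The values.** The Stage 1 trunk states have value 1. The first $J$ states of arm $i$ have a common value $\mu_i$, chosen below. Put $\omega_l=(128q)^{-l}$. All Stage 2 values are $\frac12$, apart from two kinds of perturbation:

- The writer of a level-$j$ address $u$ adds $\omega_{2j}(z_j(u)-z_j(u^+))$. Here $u^+$ is the next level-$j$ address, and $z_j(u^+)=0$ if there is none.
- The last expanded trunk state adds $\sum_j\omega_{2j-1}x_j$.

All remaining values are 0.

Suppose an arm has $\nu\ge1$ visits with mean $\mu$. Suppose its sibling on the trunk has count $m\ge1$ and total value $m-\Delta$. The arm's score minus the sibling's score is

$$\mathrm{adv}=\mu-1+\psi(\nu,m)+\frac\Delta m,\qquad \psi(\nu,m)=c\sqrt{\ln(2(m+\nu+1))}\,\bigl(\nu^{-1/2}-m^{-1/2}\bigr).$$

Let $(M_i,\Delta_i)$ be the value of $(m,\Delta)$ when arm $i$ becomes due in the intended schedule, ignoring perturbations. It depends only on the $\mu$'s of lower arms. From the bottom up, define

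$$\rho_i=\frac{\Delta_i-\theta_i}{M_i},\qquad \mu_i=1-\psi(J,M_i)-\rho_i.$$

For a writer, $\theta_i$ is within $\omega_{2k}/4$ of $\frac14$. For exit arm $\sigma$, it is within $\omega_{2k}/4$ of $\sum_l\omega_l\sigma_l+\omega_{2k}/2$. Since $\omega_{2k}\ge J^{-4}$, this freedom lets us make $\mu_i$ dyadic with $O(\log J)$ bits.

We have $M_i=(1+o(1))J^6$ and $\Delta_i=J^4/2+O(J^2)$. Thus $\rho_i=(\frac12+o(1))J^{-2}$, and $\mu_i=1-o(1)$ lies in $[0,1]$. No $\mu_i$ depends on $(x,z)$.

We use two estimates. The function $\psi(J,m)$ is nonpositive for $m\le J$ and increasing afterwards. So for $\nu=J$ and $m\le M_i$,

$$\mathrm{adv}\le\Delta/m-\rho_i,\quad\text{with equality if }m=M_i.\tag{1}$$

If $1\le\nu\le J+1$, $|m-M_i|=O(J^4)$ and $\Delta=O(J^4)$, then

$$\mathrm{adv}=\mu-\mu_i+c\sqrt{\ln(2(M_i+J+1))}\,\bigl(\nu^{-1/2}-J^{-1/2}\bigr)+O(J^{-2}).\tag{2}$$

**UCT completes Stage 1.** Consider a moment before trunk state $J^6$ is expanded, and assume that no arm has more than $J$ visits. If $b$ arms below arm $i$ have been visited, then $m\ge bJ^4$ and $\Delta\le bJ$. Hence $\Delta/m\le J^{-3}<\rho_i$. By (1), an arm with $J$ visits is not selected. The same is true if its sibling is still unexpanded.

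So no arm exceeds $J$ visits, and trunk state $J^6$ is eventually selected. That descent passes every arm. An unvisited arm would have stopped it. So would an arm with $1\le\nu<J$, because (2) gives it an advantage of at least $\frac c2J^{-3/2}-O(J^{-2})>0$. Hence every arm has exactly $J$ visits.

**UCT follows Stage 2.** We use induction along the schedule. Let $\xi$ be the current contribution of the perturbations to $\Delta$ at a given arm. The perturbations of each level telescope, so $|\xi|\le q\sum_l\omega_l<1/100$. There are three cases.

- *The arm is not yet due.* Some number $g\ge1$ of visits to its sibling's subtree remain before it is due. Then $m=M_i-g$ and $\Delta-\rho_im=\theta_i+\xi-g(\frac12-\rho_i)<0$. Its advantage is negative by (1).
- *The arm is due.* Its advantage is $(\theta_i+\xi)/M_i$, which is positive for a writer. Visits to higher arms do not change it.
- *The arm is a writer that has had its extra visit.* Then $\mu-\mu_i\le-1/(3J)$, and its advantage is negative by (2).

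Thus UCT selects the highest waiting writer that is due, if there is one, and otherwise extends the trunk. This is the intended schedule. Block $j$ consists of the level-$j$ writers and, for $j\ge2$, the following trunk state.

**The final selection.** After the last trunk expansion, telescoping gives the following for exit arm $\sigma$:

$$\theta_i+\xi=\eta_\sigma+\sum_{j=1}^k\Bigl[\omega_{2j-1}(\sigma_{2j-1}-x_j)+\omega_{2j}\bigl(\sigma_{2j}-z_j(\sigma_1,\dots,\sigma_{2j-1})\bigr)\Bigr],$$

where $\eta_\sigma\in[\omega_{2k}/4,3\omega_{2k}/4]$. For the true path the sum vanishes, so the advantage is positive. If $\sigma$ precedes the true path and first differs from it at digit $l$, the sum is at most $-\omega_l+q\sum_{l'>l}\omega_{l'}\le-0.99\,\omega_{2k}$, so the advantage is negative. UCT therefore selects the arm of the true path. $\blacksquare$

No state is exhausted in this run. The lemma thus also applies to UCT without the exclusion of exhausted subtrees.

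### A.3 From a Transformer to a Protocol

Set $k=2L(\tau+7)+2$. Use the tree of Lemma 5 with uniform $(x,z)$, and let $t^*$ index the final selection. By averaging, fix the model's sampling randomness at every position without decreasing its success probability.

An iteration has at most $\tau+7$ tokens. The hidden vectors of the prefix are constants. Let $A_j$ list the hidden vectors, at all layers, of all tokens in the iterations of block $j$, including the thoughts. By causality, $A_j$ depends only on $z_j,\dots,z_k$. After padding it has $O(kw)N_j$ bits.

We simulate the remaining iteration from $x$ and the messages. In the first round the helpers report their numbers of tokens, which fixes the positions. Each layer of each remaining token then takes two rounds.

1. For every head, each helper sends a hidden vector of maximal score in its block. This determines the global maximum.
2. Each helper sends its sum of weights and its weighted sum of hidden vectors.

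The simulation is exact. It uses at most $k-1$ rounds of $O(kw)$ bits, so we may take $S=O(kw)$.

For small $\gamma$, the hypothesis gives $k\le16L(\tau+1)\le w$. We can therefore choose a power of two $h=(w/\varepsilon)^{O(1)}$ that is at least $S$, at least $(3k/\varepsilon)^2$, and large enough for Lemma 5. Then $J\le2h^{3k(k+1)}$, so

$$2J^6\le(w/\varepsilon)^{O(k^2)}\le T$$

when $\gamma$ is small in terms of $c$. The final selection determines $a_k$, so Lemma 4 bounds the success probability by $\varepsilon$. $\blacksquare$

## B Proofs of Theorem 2 and Proposition 3

### B.1 Thoughts as Memory

Consider a memory whose cells have $O(\log T)$-bit addresses. A *machine step* performs $O(1)$ adaptive rounds, each reading at most $P$ cells or context positions, and computes arbitrarily on what it reads. It then either names a state or emits a thought. A thought contains at most $P$ writes and $P$ cells of control state.

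One forward pass of constant depth implements such a step. Each thought has $P$ write slots. A slot at position $j$ with address $a$ stores $(a,a^2,j)$ and the written content, and unused slots carry a dummy address. To read address $\alpha$, use one hard-attention head per slot index with score

$$M(2\alpha a-a^2)+j,$$

where $M$ exceeds the sequence length. This head returns the latest write to $\alpha$ in that slot, if there is one. The token-wise map keeps the latest match among the slots. Context positions and the latest thought are found in the same way. The width is polynomial in $P$, $\log T$ and the cell size.

**Proof of Proposition 3.** For each revealed state, store its children, $n$, $W$, whether it is exhausted, and the whole route of a descent starting there. An expansion changes only the records on the root's route and creates at most $B$ new ones. One step reads the root's record, the records on its route, and their children's records. It recomputes them bottom-up and writes one thought. The next step names the end of the root's new route. The lower bound is Theorem 1 with $D$ in place of $T$. $\blacksquare$

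For Theorem 2 we use a parameter $K=\operatorname{polylog}T$ with $K\ge B$, and cells of $\operatorname{polylog}T$ bits. We fix $K$ and $P$ in Section B.6.

### B.2 Clusters and Challengers

Let $\mathcal T_u$ be the revealed subtree rooted at $u$. A *closed cluster* is a set $\mathcal T_u$. An *open cluster* is a set $\mathcal T_u\setminus\mathcal T_v$, where $v$ is an expanded proper descendant of $u$. We call $u$ the *top*, $v$ the *hole*, and the path from $u$ to the parent of $v$ the *spine*. A cluster keeps its top and hole as the tree grows.

To decompose a cluster of size $s$, choose as *pivot* the deepest state whose subtree contains more than $s/2$ of its states. In an open cluster, choose only among spine states. Deleting the pivot leaves at most $B+1$ clusters, called its *parts*, which are decomposed recursively. A leaf is the pivot only of its own singleton. An open cluster has at most two open parts, and they lie along its spine.

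Every part of a closed cluster, and every open part of an open cluster, has size at most $s/2$. At each pause we will decompose afresh any cluster that has grown by more than 10%. These size ratios then stay at most $0.6$, so the hierarchy has height $O(\log T)$.

Let $x$ be on the spine of an open cluster $C$, and let $y$ be its child toward the hole. A *challenger* at $x$ is a non-exhausted child $a\ne y$. It is a *winner* if its score beats that of $y$ under the tie rule, whether or not $y$ is exhausted. A descent that enters $C$ obeys the following rule.

> **Descent rule.** If $C$ has a winner, the descent leaves at the highest spine state with a winner, through the best winner there. Otherwise it passes to the hole, unless the hole is exhausted. In that case it takes the best challenger at the lowest spine state with a challenger.

An unexpanded challenger has slack $-\infty$. For the others, define the slack as $n(y)(\operatorname{score}(y)-\operatorname{score}(a))$, that is,

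$$\operatorname{slack}(a)=W(y)-n(y)\frac{W(a)}{n(a)}-c\sqrt{\ln(2n(x))}\left(\frac{n(y)}{\sqrt{n(a)}}-\sqrt{n(y)}\right).\tag{3}$$

Order the challengers by increasing slack. Break ties first in favor of challengers listed before their own $y$, and then by name. The winners form an initial segment of this order.

Suppose nothing inside $C$ is expanded, and the hole has count $m$ and total value $Y$. Then $n(x)-m$, $n(y)-m$ and $W(y)-Y$ are constant. Since $Y$ enters every slack with coefficient 1, **the order depends only on $m$**. Let $\mathrm{Top}_C(m)$ be the first $K$ challengers, or all of them if there are fewer.

Under the same assumption, two challengers swap order at most $\lambda$ times as $m$ grows, for an absolute constant $\lambda$. To see this, we use the o-minimality of $(\mathbb R,+,\cdot,<,\exp)$ (Wilkie, 1996). It implies that the members of any definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals (van den Dries, 1998, Chapter 3). Apply this to the sets of $m$ on which a difference of two expressions (3) is negative, zero or positive, treating all constants as parameters.

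### B.3 Two Counting Lemmas

The *switch* of an expanded, non-exhausted state is the child that UCT currently prefers there. A *flip* is a change of a switch.

**Lemma 6.** *A search has $O(T\log T)$ flips.*

*Proof.* At each state, call a child of largest final count *heavy* and the others *light*. A descent uses at most $\log T$ light edges. A switch changes only when a visit follows it, so at most $T\log T$ flips move away from a light child. Between two flips away from a state's heavy child there is a flip away from one of its light children. $\blacksquare$

**Lemma 7.** *If an open cluster $C$ never has more than $s$ states, its current set $\mathrm{Top}_C$ changes at most $s\Gamma$ times, where $\Gamma=2^{O(\sqrt{\log T\log\log T})}$.*

*Proof.* We first prove a general claim. Suppose each of $N\ge2$ items is alive during an interval of time, the live items are always totally ordered, and each pair swaps at most $\lambda$ times. Then the set of the first $K$ live items changes $O(K^2N\log N)$ times.

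For any subfamily, record the sequence of its first live items, merging consecutive repetitions. In an alternation of two items, both are alive at every term except possibly the first and last. So there is no alternation of length $\lambda+4$. By the Davenport–Schinzel bound (Sharir and Agarwal, 1995), such a sequence on $N$ symbols has length $O_\lambda(N\log N)$.

Now sample each item with probability $1/(2K)$. Consider a step with no births or deaths at which the first $K$ items change from $A$ to $A'$. Pick $a\in A\setminus A'$ and $a'\in A'\setminus A$. With probability at least $1/(4eK^2)$, exactly these two members of $A\cup A'$ are sampled. In that event the first sampled item changes at this step. Taking expectations, and adding $2N$ for births and deaths, proves the claim.

For a segment $G$ of the spine, let $F(G)$ count the changes of the set of its first $K$ challengers. Let $U(G)$ count the visits that leave the spine within $G$. Every other visit either passes through all of $G$ or does not reach it.

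Split $G$ into at most $b$ segments $G_i$. For each $i$, cut time whenever a visit leaves within $G$ or the set of the first $K$ challengers of $G_i$ changes. Create one item for each resulting interval and each of these leading challengers. There are at most $K\sum_i(F(G_i)+U(G)+1)$ items.

While two items are both alive, no visit leaves within $G$, so they swap at most $\lambda$ times. The first $K$ live items are the first $K$ challengers of $G$. The claim therefore gives

$$F(G)\le\kappa\Bigl(\sum_iF(G_i)+b\,(U(G)+1)\Bigr),\qquad\kappa=O(K^3\log T).$$

Arrange the spine in a balanced $b$-ary hierarchy of segments, and let $F_l$ be the sum of $F$ over level $l$. On each level, $\sum_GU(G)\le s$. A single state has at most $K$ challengers, so $F_0\le s$. The recurrence gives $F_{l+1}\le\kappa(F_l+2bs)$. For $b=2^{\lceil\sqrt{\log T\log\log T}\rceil}$ there are $O(\sqrt{\log T/\log\log T})$ levels, and the bound follows. $\blacksquare$

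### B.4 Selecting States Without Thinking

The search is divided into *phases* of at most $K$ expansions, separated by *pauses*. All thoughts occur in pauses.

The *destination* of a state is the unexpanded state reached by descending from it. The *descriptor* of a challenger $a$ contains its name, depth, statistics and destination. It also contains the positions of $a$ and $y$ in their parent's list, and the constants $n(x)-m$, $n(y)-m$ and $W(y)-Y$. A descriptor remains valid until something inside the cluster is expanded.

At the start of a phase, memory holds, for each revealed state, its adjacency data and the list of the $O(\log T)$ clusters containing it. It also holds the following record for each cluster $C$.

- **(a) Basic data.** Its top, hole, parts and pivot, with the pivot's value, depth and children. Also its current and initial sizes, its numbers of expanded and unexpanded states, and its total value.
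- **(b) Exit.** If $C$ is closed, the destination of its top. If $C$ is open, the destination of the winner chosen by the descent rule. The field is empty if there is none.
- **(c) Reserve.** If $C$ is open, the descriptors at the lowest spine state that has a challenger.
- **(d) Shortlist.** If $C$ is open with hole count $m$, a list $\Lambda_C$ of at most $K(K+1)$ descriptors and an *expiry* $e_C\ge m+K$. They satisfy $\mathrm{Top}_C(m')\subseteq\Lambda_C$ for all $m\le m'\le e_C$.

The initial record, for the unexpanded root, is built into the model.

Call a cluster *touched* if it contains a state expanded in the current phase. At each `?`, the model reads the tokens of the current phase, then the cluster lists of the expanded states, then the records of the touched clusters, and finally the records of their parts. This takes $O(1)$ rounds of $\operatorname{polylog}T$ reads.

The pivots of the touched clusters, their untouched parts, and the newly revealed states partition the revealed tree. From (a), the model obtains the current statistics and exhaustion status at all these pivots, tops, holes and new states. It then simulates the descent. At a pivot or a new state, it applies UCT's rule directly. At an untouched part $C$ there are two cases.

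- If $C$ is closed, or its hole count is unchanged, then (b), (c) and the descent rule give the outcome.
- Otherwise the hole count has grown by at most $K$, so (d) gives the first $K$ challengers. If fewer than $K$ of them win, all winners are known, and the descent rule gives the outcome. If $K$ of them win, we declare an *overflow*.

The model pauses after an overflow or after $K$ expansions. Otherwise it names the correct state at once.

At an overflow, some visit of this phase has passed along the whole spine of $C$, and at least $K/B$ spine switches now point elsewhere. The phase therefore contains at least $K/B$ flips. By Lemma 6,

$$\text{the number of pauses is }O(T\log T/K).\tag{4}$$

### B.5 Repairing the Records

A pause first updates (a) for the touched clusters. It then decomposes afresh every maximal cluster that has grown by more than 10%, and updates the cluster lists of its states. This covers all newly revealed states, because an expanded singleton with children has at least doubled. We regard the resulting clusters as new.

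Call a cluster *dirty* if (i) it is touched or new. Any other cluster is dirty if it is open, its hole count has grown during the phase to some $m$, and either (ii) it now has a winner or (iii) $e_C<m+K$. Both conditions can be tested from its record and the statistics of its hole.

The record of a cluster that is not dirty remains valid. Only (b) needs comment. If a visit passed through the cluster, its stored exit was empty, and it still has no winner.

Dirty records are recomputed bottom-up from the records of their parts. For (a), (b) and (c), this is immediate from the descent rule. For (d), the challengers at the pivot and the shortlists of the open parts together contain $\mathrm{Top}_C(m+i)$, provided that $i$ further passing visits exceed neither part's expiry. This holds for all $i\le K$. Set

$$\Lambda_C=\bigcup_{i=0}^K\mathrm{Top}_C(m+i),\qquad e_C=m+i^*.$$

Here $i^*\le2T$ is the largest number such that $i^*$ passing visits exceed neither part's expiry and $\mathrm{Top}_C(m+i)\subseteq\Lambda_C$ for all $i\le i^*$. In particular, an open cluster never expires later than its open parts.

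**The parent of a dirty cluster is dirty.** This is clear for (i). Suppose $C$ is dirty by (ii) or (iii) and its parent is untouched. The visits that passed through $C$ then also passed through the parent. So the parent is open and $C$ lies along its spine, and the parent inherits the winner or the approaching expiry.

All dirty clusters can therefore be found top-down. Along the way, the statistics of their holes are computed from (a). After the repair, the exit of the root cluster is the next state to expand.

**Cost of a pause.** Suppose there are $X$ dirty clusters. The touched clusters are handled in $O(1)$ machine steps. The two sweeps have $O(\log T)$ levels, with a constant number of record operations per dirty cluster.

Decomposing $s$ states afresh creates $s$ clusters. We list the states by traversing the old hierarchy, and then perform $O(\log T)$ rounds of subtree-size computations. Each round takes $O(\log T)$ parallel time and $O(s\log T)$ work, using Euler tours and pointer jumping (JáJá, 1992).

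We assign each parallel round to $P$ processors by prefix sums, and simulate one step of these processors by one thought. A pause thus takes at most

$$(1+X/P)\log^{c_0}T\tag{5}$$

thoughts for large $T$. The constant $c_0$ does not depend on $K$, since a record occupies one cell.

### B.6 Counting the Thoughts

It remains to bound the total number of dirty clusters over all pauses.

**Type (i).** Each expansion touches $O(\log T)$ clusters and adds at most $B$ states to each. The size of a maximal rebuilt cluster is at most 11 times its growth. So there are $O(T\log T)$ touched or new clusters in total. It also follows that the final sizes of all clusters ever created sum to $O(T\log^2T)$.

**Type (ii).** Such a cluster contains a state whose switch flipped during the phase. Each state lies in $O(\log T)$ clusters, so Lemma 6 bounds the total by $O(T\log^2T)$.

**Type (iii).** Unwinding the definition of $e_C$ shows that it comes either from the cap $2T$ or from a predicted change

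$$\mathrm{Top}_{C'}(m'-1)\ne\mathrm{Top}_{C'}(m'),$$

where $C'$ is $C$ or a descendant of $C$ along its spine. The cap cannot cause (iii), because at most $T$ visits follow. Charge $C$ to the pair $(C',m')$.

Suppose the hole count of $C'$ rose from $m_{\rm old}$ to $m_{\rm new}$ during the phase. Condition (iii) failed at the start of the phase and holds at its end, so

$$m_{\rm old}<m'-K\le m_{\rm new}.$$

Each pair is therefore charged in only one pause, and by $O(\log T)$ clusters. Since $m_{\rm new}\le m_{\rm old}+K$, the predicted change lies between 1 and $K$ passing visits in the future.

If the change later occurs, Lemma 7 counts it. Otherwise it is forestalled by an expansion inside $C'$, by the rebuilding of $C'$, or by the end of the search. Each such event forestalls at most $K$ pairs. A cluster of final size $s$ thus appears in at most $s\Gamma+(s+1)K$ charged pairs.

Summing over the three types, the total number of dirty clusters is

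$$X_{\rm tot}=O\bigl(T(\Gamma+K)\log^3T\bigr).$$

Take $K=\lceil\log^{c_0+3}T\rceil$ and $P=\lceil(\Gamma+K)\log^{c_0+5}T\rceil$. This $P$ also accommodates the $O(K\log T)$ reads of Section B.4. By (4) and (5), the number of thoughts is

$$O\!\left(\frac{T\log T}{K}+\frac{X_{\rm tot}}P\right)\log^{c_0}T=O\!\left(\frac{T}{\log^2T}\right),$$

which is at most $T/\log T$ for large $T$. By Section B.1, the width is $2^{O(\sqrt{\log T\log\log T})}$.

**Discrete thoughts.** Spell out each latent thought as a fixed-length bit string followed by a closing marker. The marker reconstructs the thought in its first layer, using one head per bit, and takes over its role as memory. While a thought is being written, each position repeats the machine step of the latest non-bit token. It then emits the symbol indexed by its distance from that token. This adds $O(1)$ layers, increases the width polynomially, and uses $T^{1+o(1)}$ tokens in total. $\blacksquare$
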